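# Parametric level statistics of stationary determinantal spectra: Exact form factor and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a GUE perturbation of strength $X$ to random matrices whose levels have bounded density, are negatively correlated, and converge to a determinantal process with a translation invariant Hermitian kernel. The limiting parametric form factor at nonzero wave number is found exactly. The result covers the Moshe–Neuberger–Shapiro model. Within this class, Kanzieper's bulk connection relation holds for the sine kernel alone, and no finite number of static correlation functions determines the form factor. At the Heisenberg time the form factor behaves as $e^{-\kappa X^2+o(X^2)}$. The two-level function gives a sharp lower bound on $\kappa$ and fixes it up to an absolute factor. The correlation functions of orders up to $m$ determine $\kappa$ with a worst-case error between constant multiples of $m^{-2}$ and $m^{-2}\log^2 m$.

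&nbsp;

Static level correlations describe a single spectrum, while parametric correlations describe how quickly a perturbation erases it. For the Gaussian Unitary Ensemble (GUE) the former are given by the sine kernel and the latter by the Simons–Altshuler law [1]. Outside the Wigner–Dyson class it is natural to ask how much of the parametric statistics the static ones fix. Two lines of work bear on this question.

(i) Kanzieper [2] treated the ensembles $\exp\{-\mathrm{Tr}\,v(H_0)\}$ perturbed by a GUE matrix. He obtained a *connection relation*, which expresses the parametric density correlator through the kernel of the unperturbed ensemble. Claeys, Kuijlaars and Wang [3] found the transformation of the kernel for all polynomial ensembles. Both derivations use the polynomial structure.

(ii) For a prescribed initial spectrum there are exact formulas at finite size [4], and infinite-particle limits due to Katori and Tanemura [5] and Assiotis and Li [6]. Guhr [7] gave integral representations for general initial statistics. The average over the initial spectrum then remains to be performed. Forrester [8] and Forrester and Nagao [9] did so in special cases, which include equally spaced and Poisson levels.

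The critical ensembles, which have a positive level compressibility, are not among these cases. Kravtsov and Muttalib [10] placed three such models in one class because their two-level functions agree in a suitable regime. Reference [2] ends by asking whether their parametric statistics agree as well, and offers no method for one of the three, the Moshe–Neuberger–Shapiro (MNS) model [11].

Here we determine how far a connection relation can reach among stationary determinantal spectra. (i) We compute the parametric form factor for the whole class, which includes the local limit of the MNS model. (ii) We construct two spectra with exactly the Kravtsov–Muttalib two-level function and different decorrelation rates. (iii) We find, up to logarithms, how accurately the first $m$ static correlation functions determine that rate.

We begin with the setting and the results. Call a kernel *admissible* if

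$$K(s)=\frac1{2\pi}\int n(p)\,e^{ips}\,dp,\qquad 0\le n\le 1,\qquad \int n(p)\,dp=2\pi. \tag{1}$$

It defines a stationary point process $\xi_K$ of unit density with correlation functions $\det[K(x_i-x_j)]$ [12]. Its two-level function is $1-|K(s)|^2$, and its compressibility is $\chi=1-\int|K|^2\ge0$. The sine kernel $K_0(s)=\sin(\pi s)/\pi s$ corresponds to $n=\mathbf 1_{[-\pi,\pi]}$.

Let $H_0$ be an $N\times N$ random Hermitian matrix. Its levels $x_j$ are measured from a reference energy in units of the local mean spacing, and have correlation functions $\rho_r$. We assume:

**(A)** The levels converge in law to $\xi_K$ as $N\to\infty$, with $K$ admissible. The density $\rho_1$ is bounded uniformly in $x$ and $N$, and $\rho_r(x_1,\dots,x_r)\le\prod_i\rho_1(x_i)$ for $r=2,3$.

We check below that (A) holds for the MNS model, and that every admissible kernel arises from an ensemble satisfying (A).

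The perturbed matrix is $H_X=H_0+XH_1$, where $X>0$ and $H_1$ is independent of $H_0$ with density proportional to $\exp\{-\mathrm{Tr}H_1^2\}$. The perturbation produces a deterministic shift $X^2b_N/2$, where $b_N=-\langle\sum_j x_j/(1+x_j^2)\rangle$, which we subtract. We write $\mathrm{Cov}[F,G]=\langle FG\rangle-\langle F\rangle\langle G\rangle$ and $\hat f(k)=\int f(x)e^{ikx}dx$.

**Theorem 1.** *Assume (A). Let $f$ be continuous with compact support, and let $g(x)=\int\gamma(k)e^{ikx}dk$ with $\gamma\in C_c^\infty(0,\infty)$. Then*

$$\lim_{N\to\infty}\mathrm{Cov}\big[\mathrm{Tr}f(H_0),\ \mathrm{Tr}\,g(H_X-X^2b_N/2)\big]=\int\gamma(k)\,\hat f(k)\,S(k;X)\,dk, \tag{2}$$

*where the parametric form factor is*

$$S(k;X)=\frac1{2\pi}\int n(p)\,[1-n(p+k)]\,\exp\Big\{-\frac{X^2k}{4}\,\big\|n-\mathbf 1_{[p,p+k]}\big\|_{L^1}\Big\}\,dp. \tag{3}$$

Complex conjugation extends this to negative wave numbers, with $S(-k;X)=S(k;X)$. Clearly $0\le S\le1$.

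For comparison, the connection relation of Ref. [2] reads in the bulk

$$R^{(c)}(s,s';X)=-\frac1\pi\iint d\sigma_1d\sigma_2\,e^{-\sigma_1^2-\sigma_2^2}K(s-s'-iX\sigma_1)\big[K(s'+X\sigma_2-s)-\delta(s'+X\sigma_2-s)\big].$$

Its Fourier form, which makes sense in $[0,\infty]$ for every admissible kernel, is

$$\frac1{2\pi}\int n(p)\,[1-n(p+k)]\,\exp\Big\{-\frac{X^2}{4}\big[(p+k)^2-p^2\big]\Big\}\,dp. \tag{4}$$

**Corollary.** *Expression (4) equals $S(k;X)$ for all $k\ne0$ and $X>0$ if and only if $K=K_0$.*

Indeed, for $K_0$ and $k>0$ the norm in Eq. (3) equals $k+2p$ wherever the integrand is nonzero. For any other admissible kernel there is a set of pairs $(p,p')$ of positive measure with $n(p)>0$, $n(p')<1$ and $|p|>\pi>|p'|$. For some $k$, expression (4) then tends to infinity with $X$, whereas $S\le1$.

The wave number $k=2\pi$ corresponds to the Heisenberg time. For the sine kernel, $S(2\pi;X)$ decays like $X^{-2}$. The next result shows that every other process $\xi_K$ decorrelates exponentially fast there.

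**Theorem 2.** *For every admissible kernel, the rate $\kappa=-\lim_{X\to\infty}X^{-2}\log S(2\pi;X)$ exists, and*

$$\kappa=\frac\pi2\min_p\big\|n-\mathbf 1_{[p,p+2\pi]}\big\|_{L^1}=2\pi^2\Big[1-\max_{c\in\mathbb R}\int K(s)K_0(s)e^{-ics}ds\Big]. \tag{5}$$

*The quantity*

$$\kappa_0=\pi^2\Big[\chi+\int\big(|K|-|K_0|\big)^2ds\Big]$$

*depends only on the two-level function, and*

$$\kappa_0\le\kappa\le1200\,\kappa_0. \tag{6}$$

*Equality $\kappa=\kappa_0$ holds if and only if, for some $c$, $K(s)K_0(s)e^{-ics}\ge0$ for all $s$.*

To measure what higher static correlations add, let $\Delta_m$ be the supremum of $|\kappa-\tilde\kappa|$ over pairs of admissible kernels whose correlation functions of all orders $r\le m$ coincide.

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that, for all $m\ge2$,*

$$\frac{C_1}{m^2}\le\Delta_m\le\frac{C_2\log^2m}{m^2}. \tag{7}$$

Thus for every $m$ there are two spectra which agree up to order $m$, but for which the ratio of the form factors $S(2\pi;X)$ tends to zero exponentially in $X^2$.

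Two applications illustrate these results. In the critical regime of the MNS model, averaged over its unitary matrix as in Ref. [11], the local limit has $n(p)=[1+e^{(p^2-\mu)/T}]^{-1}$ with $T>0$ [13]. Equation (3) is therefore its exact parametric form factor, and Eq. (5) gives

$$\kappa_{\rm MNS}=2\pi\int_\pi^\infty\frac{dp}{1+e^{(p^2-\mu)/T}}>0.$$

Next, the two-level function of Ref. [10] is $1-K_a(s)^2$, where $K_a(s)=K_0(s)\,as/\sinh(as)$ and $a>0$. Consider the pair

$$K_a(s)=K_0(s)\,\big|\Gamma(1+ias/\pi)\big|^2,\qquad \tilde K_a(s)=K_0(s)\,\Gamma(1+ias/\pi)^2. \tag{8}$$

The product of $K_0$ with any characteristic function is admissible, because its $n$ is the convolution of $\mathbf 1_{[-\pi,\pi]}$ with a probability measure. Since $\Gamma(1+iy)$ is the characteristic function of the logarithm of an exponential variable, both kernels in Eq. (8) are admissible. They have the same modulus. (Reflecting one factor of a convolution is the classical way to build homometric pairs [14].)

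The kernel $K_a$ satisfies the equality condition of Theorem 2. The kernel $\tilde K_a$ does not, because $\arg\Gamma(1+iy)$ contains the cubic term $\zeta(3)y^3/3$. Hence, for every $a>0$,

$$\kappa(\tilde K_a)>\kappa(K_a)=2\pi^2\int K_0(s)^2\Big(1-\frac{as}{\sinh as}\Big)ds.$$

So the Kravtsov–Muttalib two-level function does not determine the parametric statistics, even among determinantal spectra.

We now give the proofs. The idea is that averaging over $H_1$ leaves a product of modulus one over the unperturbed levels. The determinantal average of this product is governed by a Volterra operator, whose resolvent can be summed in closed form.

*Average over the perturbation.* For $k>0$ and real $u$, put

$$\eta=\frac{X^2k}{4},\qquad h(x)=\frac{2i\eta}{u-x-i\eta},\qquad\text{so that}\qquad 1+h(x)=\exp\Big\{2i\arctan\frac{\eta}{u-x}\Big\}.$$

For distinct levels, the formula of Brézin and Hikami [4] states that

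$$\big\langle\mathrm{Tr}\,e^{ikH_X}\big\rangle_{H_1}=e^{-k\eta}\sum_je^{ikx_j}\prod_{l\ne j}\Big(1+\frac{2i\eta}{x_j-x_l}\Big).$$

Taking residues at $u=x_j+i\eta$ shows that this equals

$$-\frac1{4\pi\eta}\lim_{R\to\infty}\int_{-R}^Re^{iku}\Big[\prod_j\big(1+h(x_j)\big)-1\Big]du.$$

By Jordan's lemma the limit is uniform for $k\in\operatorname{supp}\gamma$. Multiply by $\gamma(k)e^{-2i\eta b_N}$ and integrate over $k$. The term $-1$ drops out by Fourier inversion, since $\gamma$ vanishes near zero. Therefore

$$\big\langle\mathrm{Tr}\,g(H_X-X^2b_N/2)\big\rangle_{H_1}=\int I_N(u)\,du,\qquad I_N(u)=-\int\frac{\gamma(k)}{4\pi\eta}\,e^{iku}B_N\,dk, \tag{9}$$

where $B_N=e^{-2i\eta b_N}\prod_j(1+h(x_j))$ has modulus one.

*Estimates uniform in $N$.* Constants $C$ in this step do not depend on $N$. By (A), the function $\rho_1(x)\rho_1(y)-\rho_2(x,y)$ is nonnegative, and its integral over $y$ is $\rho_1(x)$. For real $\varphi$ it follows that

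$$\mathrm{Var}\sum_j\varphi(x_j)\le2\int\varphi^2\rho_1\le C\int\varphi^2. \tag{10}$$

Condition (A) also bounds $\langle|F|^3\rangle$, where $F=\sum_jf(x_j)$.

We have $\partial_\eta B_N=2i\theta B_N$, with

$$\theta=\sum_j\frac{u-x_j}{(u-x_j)^2+\eta^2}-b_N.$$

As $\eta$ stays in a compact subset of $(0,\infty)$,

$$|\langle\theta\rangle|\le C\int\Big|\frac{u-x}{(u-x)^2+\eta^2}+\frac{x}{1+x^2}\Big|dx\le C\log(2+|u|).$$

Moreover $\mathrm{Var}\,\theta\le C$ by Eq. (10), and $\langle|\partial_\eta\theta|\rangle\le C$. Two integrations by parts in $k$, together with $|I_N|\le C$, give

$$\big\langle|I_N(u)|^{3/2}\big\rangle\le C\big\langle|I_N(u)|\big\rangle\le\frac{C\log^2(2+|u|)}{1+u^2}.$$

Hölder's inequality now yields the integrable bound

$$\big|\mathrm{Cov}[F,I_N(u)]\big|\le C\Big[\frac{\log^2(2+|u|)}{1+u^2}\Big]^{2/3}. \tag{11}$$

We may therefore take the covariance, and then the limit $N\to\infty$, inside both integrals in Eq. (9).

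Fix $u$ and $\eta$, let $M>2|u|+1$, and define

$$\Pi_M(\lambda)=\prod_{|x_j|\le M}\big(1+\lambda h(x_j)\big).$$

Then $B_N=\Pi_M(1)\,e^{i\alpha+i\Theta}$, where $\alpha=2\eta\langle\sum_{|x_j|\le M}x_j/(1+x_j^2)\rangle$ and

$$\Theta=\sum_{|x_j|>M}2\arctan\frac\eta{u-x_j}+2\eta\Big\langle\sum_{|x_j|>M}\frac{x_j}{1+x_j^2}\Big\rangle.$$

In $\langle\Theta\rangle$ the two summands cancel up to $O(x^{-2})$, so $\langle\Theta\rangle=O(1/M)$. Equation (10) gives $\mathrm{Var}\,\Theta=O(1/M)$. Dropping $\Theta$ thus changes $\mathrm{Cov}[F,B_N]$ by $O(M^{-1/2})$, uniformly in $N$.

At fixed $M$, convergence in law and uniform integrability give $\alpha\to0$, as well as convergence of $\mathrm{Cov}[F,\Pi_M(1)]$ to its value for $\xi_K$. Hence

$$\lim_{N\to\infty}\mathrm{Cov}[F,B_N]=\lim_{M\to\infty}\mathrm{Cov}_{\xi_K}[F,\Pi_M(1)], \tag{12}$$

provided the right-hand limit exists.

*The determinantal average.* We evaluate that limit for all complex $\lambda$. For $q>0$ let

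$$W_q(p)=\int_p^{p+q}n(p')\,dp',$$

and let $\nu_q$ be the image of the measure $n(p)[1-n(p+q)]\,dp$ under $W_q$. We claim that, locally uniformly in $\lambda$,

$$\lim_{M\to\infty}\mathrm{Cov}_{\xi_K}[F,\Pi_M(\lambda)]=-\frac{\eta\lambda}{\pi}\,e^{-2\pi\eta\lambda}\int_0^\infty dq\,\hat f(q)\,e^{-(\eta+iu)q}\int e^{2\eta\lambda w}d\nu_q(w). \tag{13}$$

Let $K$ also denote the convolution operator, and put $Q=K^{1/2}$. For a multiplication operator $\varphi$, the Hilbert–Schmidt norm of $\varphi Q$ is $\|\varphi\|_{L^2}$. For bounded $\varphi$ of compact support one has [12]

$$\Big\langle\prod_j(1+\varphi(x_j))\Big\rangle=\det(1+Q\varphi Q). \tag{14}$$

In the basis $e^{ipx}$, the operator $K$ is multiplication by $n$. Since $h(x)=-2\eta\int_0^\infty e^{iqx-(\eta+iu)q}dq$, the operator $h$ has the triangular kernel

$$h(p',p)=-2\eta\,e^{-(\eta+iu)(p'-p)}\,\mathbf 1_{p'>p}.$$

The exponentials telescope in a product. Integrating over $r$ ordered intermediate momenta gives

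$$[(hK)^rh](p',p)=h(p',p)\,\frac{[-2\eta\,W_{p'-p}(p)]^r}{r!}.$$

This operator has norm at most $2(4\pi\eta)^r/r!$. Thus $hK$ and $QhQ$ have spectral radius zero, and $J=(1+\lambda hK)^{-1}\lambda h$ has the kernel

$$J(p',p)=\lambda\,h(p',p)\,e^{2\eta\lambda W_{p'-p}(p)}. \tag{15}$$

Put $h_M=h\mathbf 1_{[-M,M]}$. Then $Qh_MQ\to QhQ$ in Hilbert–Schmidt norm, and $\mathrm{Tr}\,Qh_MQ=\int h_M\to-2\pi\eta$. The regularized determinant $\det_2(1+A)$ is continuous in this norm, and equals one if $A$ has no nonzero eigenvalue [15]. Hence $\langle\Pi_M(\lambda)\rangle\to e^{-2\pi\eta\lambda}$.

Apply Eq. (14) with $1+\varphi=(1+\lambda h_M)(1+\epsilon f)$ and differentiate at $\epsilon=0$. For large $M$,

$$\frac{\langle F\,\Pi_M(\lambda)\rangle}{\langle\Pi_M(\lambda)\rangle}=\mathrm{Tr}\big[(1+\lambda Qh_MQ)^{-1}Qf(1+\lambda h)Q\big].$$

Let $\mathbf 1_f$ be the indicator of a compact interval containing the support of $f$. The right-hand side converges to the trace of the trace-class operator $fG\mathbf 1_f$, where

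$$G=(1+\lambda h)K(1+\lambda hK)^{-1}=K+(1-K)JK.$$

The second equality uses $(1+\lambda hK)^{-1}=1-JK$.

The momentum kernel $[1-n(p')]J(p',p)n(p)$ is integrable, so $G$ has a continuous kernel in position space. The trace is the integral of the diagonal, namely

$$\int f+\frac1{2\pi}\iint\hat f(p'-p)\,[1-n(p')]\,J(p',p)\,n(p)\,dp\,dp'.$$

Subtracting $\langle F\rangle=\int f$ and inserting Eq. (15) proves Eq. (13).

*Proof of Theorem 1.* Since $\|n-\mathbf 1_{[p,p+q]}\|_{L^1}=2\pi+q-2W_q(p)$, the function

$$\Sigma(q,\eta)=\frac1{2\pi}\,e^{-\eta(2\pi+q)}\int e^{2\eta w}d\nu_q(w) \tag{16}$$

satisfies $\Sigma(k,X^2k/4)=S(k;X)$. It is bounded by one, continuous in $q$, and decays exponentially in $q$. By Eqs. (9) and (11)–(13), the left-hand side of Eq. (2) equals

$$\frac1{2\pi}\int du\int dk\,\gamma(k)\int_0^\infty dq\,e^{i(k-q)u}\hat f(q)\,\Sigma(q,X^2k/4),$$

where the outer integral converges absolutely. Insert $e^{-\epsilon u^2}$, integrate over $u$ first, and let $\epsilon\to0$. This sets $q=k$ and gives Eq. (2). ∎

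*Proof of Theorem 2.* Write $W=W_{2\pi}$ and $\nu=\nu_{2\pi}$. The function $W$ is Lipschitz and vanishes at infinity, so it attains its maximum $W_*\in(0,2\pi]$ at some $p_*$. We have

$$n(p)[1-n(p+2\pi)]\ge n(p)-n(p+2\pi)=-W'(p).$$

Multiply by a nonnegative continuous function of $W(p)$ and integrate over $p>p_*$. This proves the last of the three properties

$$\operatorname{supp}\nu\subset[0,W_*],\qquad\nu(\mathbb R)\le2\pi,\qquad d\nu\ge dw\ \text{ on }[0,W_*]. \tag{17}$$

The other two follow from the definition. Equation (16) with $\eta=\pi X^2/2$ now gives $\kappa=\pi(2\pi-W_*)$.

By Plancherel's theorem, $W(c-\pi)=2\pi\int KK_0e^{-ics}ds$, and Eq. (5) follows. Since $\kappa_0=2\pi^2(1-\int|KK_0|)$, we obtain the lower bound in Eq. (6) and its equality case.

For the upper bound, put $\varepsilon=\kappa_0/\pi^2$, take any $L>64\pi\varepsilon$, and set $\Lambda=25L/16$. Consider the even function

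$$\sigma(k)=\int n(p)[1-n(p+k)]\,dp=2\pi\chi+2\pi\int|K|^2(1-\cos ks)\,ds.$$

For $K_0$ it equals $\min(|k|,2\pi)$. Minkowski's inequality with the weight $1-\cos ks$ therefore gives

$$\sigma(k)\le\big(\sqrt{|k|}+\sqrt{4\pi\varepsilon}\big)^2\le\Lambda\qquad\text{for }|k|\le L.$$

Because $|a-b|\le a(1-b)+b(1-a)$ on $[0,1]^2$, we get $\|n-n(\cdot+k)\|_{L^1}\le2\Lambda$ for these $k$. The average $\bar n(p)=L^{-1}\int_0^Ln(p+k)\,dk$ thus satisfies

$$\|n-\bar n\|_{L^1}\le2\Lambda,\qquad\int\bar n(1-\bar n)\le\Lambda,\qquad\int|\bar n'|\le\frac{2\Lambda}L=\frac{25}8.$$

A bounded subset of the line has perimeter at least four unless it is, up to a null set, an interval (possibly empty). Since $4\times0.8>25/8$, the coarea formula gives $y\in(0.1,0.9)$ for which $\{\bar n>y\}$ is such an interval $I$.

Then $|\bar n-\mathbf 1_I|\le10\,\bar n(1-\bar n)$ almost everywhere, so $\|n-\mathbf 1_I\|_{L^1}\le12\Lambda$. As $\int n=2\pi$, changing the length of $I$ to $2\pi$ costs at most another $12\Lambda$. By Eq. (5), $\kappa\le12\pi\Lambda$. Letting $L\downarrow64\pi\varepsilon$ gives $\kappa\le1200\,\kappa_0$. ∎

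*Proof of the lower bound in Theorem 3.* We use gaps in the support of the kernel, a device known from the reconstruction of functions from their higher autocorrelations [16]. Let $\psi(s)=\max(1-|s|,0)$ and

$$K_\pm(s)=K_0(s)\Big[\psi(s)\pm\tfrac12\psi(s-m)\pm\tfrac12\psi(s+m)\Big].$$

The bracket is the characteristic function of the probability density $(1\pm\cos mp)(1-\cos p)/\pi p^2$. Both kernels are therefore admissible.

A correlation function of order at most $m$ is a polynomial in cyclic products $K(s_1)\cdots K(s_r)$, with $r\le m$ and $\sum s_i=0$. In a nonzero product, $s_i=m\epsilon_i+y_i$ with $\epsilon_i\in\{0,\pm1\}$ and $|y_i|<1$. Then $m|\sum\epsilon_i|<r\le m$, so $\sum\epsilon_i=0$. An even number of the $\epsilon_i$ are nonzero, and the product does not depend on the sign $\pm$. The two spectra thus agree up to order $m$.

By Eq. (5), $(\kappa_--\kappa_+)/2\pi^2$ is the minimum over $c$ of

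$$\int\psi(y)K_0(y)^2(1-\cos cy)\,dy+\int\psi(y)\frac{\sin^2\pi y}{\pi^2(m+y)^2}\big[1+\cos c(m+y)\big]\,dy.$$

Both integrals are nonnegative. The first is continuous in $c$, is positive for $c\ne0$, is of order $c^2$ near zero, and has a positive limit at infinity. It is therefore at least a constant times $m^{-2}$ when $|c|\ge1/m$.

When $|c|\le1/m$, we have $|c(m+y)|\le3/2<\pi/2$. The second integral is then at least a constant times $(m+1)^{-2}$. Hence $\kappa_--\kappa_+\ge C_1/m^2$. ∎

*Proof of the upper bound in Theorem 3.* Since $0\le\kappa\le2\pi^2$, we may assume $m\ge4$. Let two spectra agree up to order $m$. The coefficient of $\lambda^r$ in $\mathrm{Cov}[F,\Pi_M(\lambda)]$ involves only correlation functions of order at most $r+1$. The two limits (13) therefore have the same Taylor coefficients up to $\lambda^{m-1}$, for all $f$ and $u$.

Divide by $\lambda e^{-2\pi\eta\lambda}$, and use uniqueness of the Fourier transform together with continuity in $q$. It follows that $\nu$ and $\tilde\nu$ have equal moments up to order $m-2$.

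Suppose $\delta=W_*-\tilde W_*>0$. We use the standard extremal growth of Chebyshev polynomials. Put $j=\lfloor(m-2)/2\rfloor$ and

$$P(w)=T_j\big(1+(w-\tilde W_*)/\pi\big)^2.$$

This polynomial has degree at most $m-2$, is nonnegative, and is at most one on $[0,\tilde W_*]$. Also $T_j(1+y)\ge\frac12(1+\sqrt{2y})^j$ for $y\ge0$. Applying Eq. (17) on $[W_*-\delta/2,W_*]$ gives

$$2\pi\ge\int P\,d\tilde\nu=\int P\,d\nu\ge\frac\delta8\Big(1+\sqrt{\delta/\pi}\Big)^{2j}.$$

Either $\delta\le m^{-2}$, or $2j\log(1+\sqrt{\delta/\pi})\le\log(16\pi m^2)$. As $\delta\le2\pi$, both cases give $\delta\le Cm^{-2}\log^2m$. Finally, $|\kappa-\tilde\kappa|=\pi\delta$. ∎

*Ensembles satisfying (A).* We use the fact that pointwise convergence of all correlation functions, with bounds $\rho_r\le C^r$, implies convergence in law.

Given an admissible kernel, choose $p_l$ with $\int_{-\infty}^{p_l}n=2\pi(l-\frac12)/N$ for $l=1,\dots,N$. These points are at least $2\pi/N$ apart, so they stay distinct when rounded down to multiples of $2\pi/N$. After rounding, give $H_0$ Haar distributed eigenvectors and levels with density proportional to $|\det e^{ip_lx_j}|^2$ on $[-N/2,N/2]^N$.

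The levels are determinantal with kernel $N^{-1}\sum_le^{ip_l(x-y)}$, which tends to $K(x-y)$. Hadamard's inequality gives $\rho_r\le\prod\rho_1\le1$, so (A) holds.

In the critical MNS model the levels are distributed as fermions occupying a random set $\mathcal J$ of $N$ oscillator states $\varphi_j$. The probability of $\mathcal J$ is proportional to $\exp\{-\tau N^{-1}\sum_{j\in\mathcal J}j\}$, with $\tau>0$ fixed [11,13]. Liechty and Wang [13, Theorem 3(b)] proved that, on the scale $N^{-1/2}$ in the bulk, all correlation functions converge to those of the determinantal process with the Fermi function $n$ used above. It remains to check the bounds.

The set $\mathcal J$ consists of the successes in independent Bernoulli trials, conditioned on their number. Its indicators are therefore negatively associated [17], and $\Pr(I\subset\mathcal J)\le\prod_{j\in I}P_j$, where $P_j=\Pr(j\in\mathcal J)$. The Cauchy–Binet formula and Hadamard's inequality give

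$$\rho_r=\sum_{|I|=r}\Pr(I\subset\mathcal J)\,\big|\det[\varphi_j(x_i)]_{j\in I,\,i\le r}\big|^2\le\det\Big[\sum_jP_j\varphi_j(x_i)\varphi_j(x_l)\Big]\le\prod_i\rho_1(x_i).$$

Exchanging two states shows that $P_j$ decreases with $j$. Summation by parts, the standard bound $\sum_{j<M}\varphi_j^2\le C\sqrt M$, and the Cauchy–Schwarz inequality then give

$$\rho_1\le C\sum_{M\ge1}(P_{M-1}-P_M)\sqrt M\le C\Big(\sum_jP_j\Big)^{1/2}=C\sqrt N.$$

The density is thus bounded after rescaling, and (A) holds.

In conclusion, Eq. (3) gives the parametric form factor of every stationary determinantal spectrum with an admissible kernel, and supplies the MNS case of the question raised in Ref. [2]. The bulk connection relation extends to no other kernel of this class than the sine kernel. Equations (6) and (7) show how much of the decorrelation rate the static correlations still control. We have not removed the factor $\log^2m$ in Eq. (7), nor computed the parametric statistics of the power-law banded and log-squared ensembles. The pair (8) shows that their common two-level function cannot by itself decide that comparison.

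&nbsp;

[1] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[2] E. Kanzieper, *Parametric level statistics in random matrix theory: Exact solution*, arXiv:cond-mat/9904043.

[3] T. Claeys, A. B. J. Kuijlaars and D. Wang, *Correlation kernels for sums and products of random matrices*, arXiv:1505.00610.

[4] E. Brézin and S. Hikami, Nucl. Phys. B **479**, 697 (1996); Phys. Rev. E **55**, 4067 (1997).

[5] M. Katori and H. Tanemura, Commun. Math. Phys. **293**, 469 (2010).

[6] T. Assiotis and F. Li, *Infinite-dimensional Dyson Brownian motion(s)*, arXiv:2609.26386.

[7] T. Guhr, Ann. Phys. (N.Y.) **250**, 145 (1996).

[8] P. J. Forrester, *Some exact correlations in the Dyson Brownian motion model for transitions to the CUE*, arXiv:chao-dyn/9603010.

[9] P. J. Forrester and T. Nagao, Nucl. Phys. B **532**, 733 (1998), arXiv:cond-mat/9805330.

[10] V. E. Kravtsov and K. A. Muttalib, Phys. Rev. Lett. **79**, 1913 (1997).

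[11] M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. **73**, 1497 (1994).

[12] A. Soshnikov, Russian Math. Surveys **55**, 923 (2000).

[13] K. Liechty and D. Wang, *Asymptotics of free fermions in a quadratic well at finite temperature and the Moshe–Neuberger–Shapiro random matrix model*, arXiv:1706.06653.

[14] J. Rosenblatt and P. D. Seymour, SIAM J. Algebraic Discrete Methods **3**, 343 (1982).

[15] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (AMS, Providence, 2005), Chaps. 3 and 9.

[16] P. Jaming and M. N. Kolountzakis, New York J. Math. **9**, 149 (2003).

[17] K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983).
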